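# Disposable Names Cost a Logarithmic Factor in Time-Window Auctions of a Fixed Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectrum market of Huang et al., a secondary user asks for a number of time slots, not necessarily consecutive, inside a time window. Such a request is easy to split among false names, and their truthful auctions can then be won for free. We ask how much social efficiency must be given up to prevent this.

We consider risk-neutral users who may create any number of names and abandon any of them before paying. Payments are nonnegative and are collected before the allocation is drawn. For one channel with $T$ idle slots, the best approximation factor of a randomized auction that resists these users is $\Theta(\log T)$. Our auction runs in time polynomial in $T$ and the size of the bids, and the lower bound holds for any running time. With $m$ heterogeneous channels of at most $T$ idle slots each, we obtain $O(m\log T)$, which is tight for fixed $m$. If a request may use several channels at once, we obtain $O(\log mT)$. Anonymous deterministic auctions lose a factor $\Omega(\sqrt T)$, even when names cannot be abandoned.

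## I. Introduction

A primary user that leaves its channels idle for part of the day can lease the idle time by auction. Huang, Sun, Li, Xu, Zhou and Huang [1] proposed a market for this purpose in which requests are *flexible*. A job specifies an arrival time, a deadline and a length, and any idle slots of one channel in that window may serve it. They give a VCG auction and a greedy auction, PVG. Their analysis of truthfulness assumes that a user submits at most one job per local market and never understates its length.

Flexibility makes these assumptions fragile, since a user can understate its length twice. Take one channel with two slots, no reserve price, and a rival who bids $1$ for both slots. A user who needs both slots and values them at $1/2$ should lose. Suppose it submits two jobs of length one under different names, each bidding $2$. Either job alone keeps the rival out, so the other has critical value zero. In both auctions of [1], the user gets the whole channel and pays nothing.

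How efficient can an auction for flexible requests be if it cannot verify names? Treating the $T$ slots as items, the known guarantees for false-name-proof combinatorial auctions are linear in $T$ [2], [3]. VCG resists false names when goods are substitutes [3]–[5], but the slots of a job are complements.

We determine the answer up to a constant factor for any fixed number of channels, in the model of Guo and Conitzer [3] where false names can also be withdrawn. Our contributions are the following.

- For one channel, we design a randomized auction with approximation factor $128(\lfloor\log_2T\rfloor+1)$. Reporting its true job under one name maximizes a user's expected utility, provided payments are collected before the draw (Theorems 3 and 7).
- For $m$ channels the factor grows by $m$. If jobs may use several channels at once, it stays logarithmic in the total number of idle slots (Theorem 8).
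- Every randomized auction with nonnegative payments that resists false names and withdrawal has factor $\Omega(\log T)$ (Theorem 10).
- Every anonymous deterministic auction with nonnegative payments that resists false names has factor at least $\sqrt{T/2}$, even without withdrawal (Theorem 11).

The main idea is to sell divisible *tickets* instead of slots. A job converts tickets into winning probability at a rate that depends on its length and on the distance from the ticket to its window. The rates make tickets substitutes, and they ensure that no group of false names converts tickets better than the true job does.

Section II gives the model. Section III presents the auction, and Section IV proves the lower bounds. Section V discusses earlier work, and Section VI lists what remains open.

## II. Preliminaries

### A. Spectrum Auction Model

We consider one local market of [1], with slotted time and reserve price zero. There are $m$ channels, each with its own publicly known set of at most $T$ idle slots. A job $j$ has a name, a time window, an integer length $t_j\ge1$ and a bid $v_j\ge0$.

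A set of idle slots *satisfies* $j$ if it contains $t_j$ slots of one channel inside the window of $j$. An allocation gives each winner exactly $t_j$ such slots and uses no slot twice.

An auction maps each finite set $B$ of jobs to a lottery over allocations and to payments. We write $q_j(B)$ for the probability that $j$ wins and $p_j(B)\ge0$ for its expected payment.

### B. Spectrum Bidding Model

Each user has one true job $j$, whose window, length and value are all private. It gains $v_j$ if the slots it collects satisfy $j$, and it maximizes its expected gain minus its payments.

A user may submit any finite set $F$ of jobs under unused names, with arbitrary windows, lengths and bids. When the payments are announced, it keeps a subset $F'\subseteq F$ and pays for those jobs. The lottery is then drawn. Slots won by abandoned jobs stay unused.

### C. Economic Requirements and Design Target

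An auction is **name-SP** if, for every true job $j$, every set $B$ of other users' jobs and all $F'\subseteq F$,

$$
v_jq_j(B+j)-p_j(B+j)\ \ge\ v_j\,\pi-\sum_{g\in F'}p_g(B\cup F). \tag{1}
$$

Here $\pi$ is the probability that, on input $B\cup F$, the slots won by $F'$ satisfy $j$.

Taking $F=\emptyset$ gives individual rationality, $p_j\le v_jq_j$. Taking $F=F'$ to be a single job gives the value-SP and time-SP properties of [1], in expectation. An auction is **weakly name-SP** if (1) holds whenever $F'=F$.

Let $\mathrm{OPT}(B)$ be the largest total bid of the winners in any allocation. An auction has *approximation factor* $\rho$ if $\sum_jv_jq_j(B)\ge\mathrm{OPT}(B)/\rho$ for every $B$. Our target is a name-SP auction with the smallest factor.

## III. Ticket-Based Auction Mechanism Design

Until Theorem 8 there is one channel. Number its idle slots $1,\dots,T$ in time order. The idle slots in the window of $j$ form an interval $W_j$. Jobs with $|W_j|<t_j$ are rejected and pay nothing.

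### A. Ticket Market Model

Put $L=\lfloor\log_2T\rfloor+1$ and $H_\ell=8\cdot2^\ell$. A number $c$ has *level* $\ell$ if $H_\ell\le c<2H_\ell$. The auction prepares $L$ *rounds*, $k=0,\dots,L-1$, and executes one chosen uniformly at random.

For any slot $\tau$, inside $W_j$ or not, let $D_j(\tau)$ be its distance from $W_j$. Define the *reach* and the *cost*

$$
b_j(\tau)=\max\{8t_j,\ t_j+D_j(\tau)\},\qquad c_{jk}(\tau)=\max\{H_k,\ b_j(\tau)\}.
$$

Both are integers in $[8,8T]$, so their levels lie in $\{0,\dots,L-1\}$.

We call $j$ *roomy* at $\tau$ if $\tau\in W_j$ and $|W_j|\ge8t_j$, and *cramped* at $\tau$ otherwise. Fix a *region* $R_j(\tau)\subseteq W_j$ as follows.

- If $j$ is roomy at $\tau$, take $8t_j$ consecutive slots that include $\tau$.
- If $j$ is cramped at $\tau$, take $t_j$ consecutive slots that include the slot of $W_j$ nearest to $\tau$.

In both cases, every slot of $R_j(\tau)$ is at distance less than $b_j(\tau)$ from $\tau$.

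An *option* is a triple $(j,k,\tau)$. Its *mass* $y_{jk\tau}$ is the probability, given round $k$, that $j$ wins through this option and is served inside $R_j(\tau)$. Each unit of mass consumes $c_{jk}(\tau)$ tickets of slot $\tau$. For a supply vector $r\in\mathbb R_{\ge0}^T$, define

$$
\Phi_B(r)=\max\ \frac1L\sum_{j\in B}\sum_{k,\tau}v_j\,y_{jk\tau} \tag{2}
$$

subject to

$$
y\ge0,\qquad \sum_\tau y_{jk\tau}\le1\ \ \forall j,k,\qquad \sum_{j,k}c_{jk}(\tau)\,y_{jk\tau}\le r_\tau\ \ \forall\tau .
$$

The actual supply is $r^*=(1/16,\dots,1/16)$. All rounds draw on this one supply.

A cramped job needs its whole region, so it cannot share that region with shorter jobs. The next lemma moves cramped options to rounds where this does not matter.

**Lemma 1.** *An optimal solution of (2) for $r^*$ can be changed in polynomial time into an optimal solution in which every cramped option $(j,k,\tau)$ of positive mass has a cost of level $k$.*

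*Proof.* Fix $j$. Let $Z_\lambda$ be the set of slots at which $j$ is cramped and its reach has level $\lambda$. We must remove all mass of $j$ on $Z_\lambda$ from rounds $k<\lambda$.

A slot of $Z_\lambda$ outside $W_j$ has $D_j(\tau)<2H_\lambda$. If $Z_\lambda$ meets $W_j$, then $|W_j|<8t_j<2H_\lambda$. Hence $|Z_\lambda|\le6H_\lambda$. Each option of $j$ on $Z_\lambda$ costs at least $H_\lambda$, so in any feasible solution

$$
\sum_k\sum_{\tau\in Z_\lambda}y_{jk\tau}\le\frac{6H_\lambda}{16H_\lambda}<1. \tag{3}
$$

Process $\lambda=L-1,\dots,1$ in this order. While some $(j,k,\tau)$ with $\tau\in Z_\lambda$ and $k<\lambda$ has positive mass, move mass from it to $(j,\lambda,\tau)$. These two options have the same cost.

If $j$ already has total mass one in round $\lambda$, then by (3) some $(j,\lambda,\tau')$ with $\tau'\notin Z_\lambda$ has positive mass. In that case, simultaneously move an equal amount from it to $(j,k,\tau')$, whose cost is no larger. Earlier stages left no mass of round $\lambda$ on any $Z_{\lambda'}$ with $\lambda'>\lambda$, so this does not undo them.

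Each move preserves feasibility and the objective value. A maximal move either fills round $\lambda$ or empties a variable that is not refilled during this stage. Thus there are polynomially many moves. ∎

### B. Spectrum Allocation Mechanism

We need to realize the masses exactly, including for jobs whose total mass in a round is one. If the lottery fell short, a user could try to recover the missing probability with a second name.

**Lemma 2.** *Let $y$ be as in Lemma 1 and fix a round $k$. There is a lottery, computable in polynomial time, that selects at most one option per job and selects each $(j,k,\tau)$ with probability exactly $y_{jk\tau}$. In every outcome, all selected jobs can be served in their regions without overlap.*

*Proof.* For each level $\ell\ge k$, list the positive-mass options of round $k$ whose cost has level $\ell$, in order of $\tau$. Cut the list into consecutive *groups* of mass $1/4$, of which the last may be lighter. An option that straddles a cut is divided into *pieces*, and any other option is a single piece.

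*Selection.* Form a bipartite multigraph between jobs and groups, with one edge per piece, weighted by four times its mass. Each group has weighted degree at most $1$, and each job at most $4$. Bipartite degree constraints define an integral polytope. We can therefore draw an edge set $M$ that has these marginals and obeys the same degree bounds.

We label each edge of $M$ with two bits, using twice the fact that a union of two matchings is bipartite.

1. Pair up the edges at each job, leaving at most one unpaired. Also pair the edges of groups $2a-1$ and $2a$ in each list, whenever both exist. Choose the first bit so that paired edges differ. Each job now has at most two edges with a given first bit.
2. Pair the edges that share a job and a first bit. Also pair the edges of groups $2a$ and $2a+1$ in each list. Choose the second bit so that these pairs differ.

Select one of the four label classes uniformly. Each piece is selected with probability equal to its mass. At most one piece is selected per job, and at most one from any two consecutive groups of a list.

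*Service.* For an interval $J$ of slots, let $y_\ell(J)$ be the mass of list $\ell$ on slots in $J$. The supply constraints give

$$
\sum_\ell H_\ell\,y_\ell(J)\le|J|/16. \tag{4}
$$

Consider two selected pieces of level $\ell$, at slots $\tau\le\tau'$. A full group lies between them, so (4) gives $\tau'-\tau+1\ge4H_\ell$. Their regions extend at most $2H_\ell-2$ from $\tau$ and $\tau'$. Hence selected regions of the same level are disjoint.

Serve the selected jobs in increasing order of level, each in any free slots of its region. This succeeds at level $k$, the lowest one.

Now take a selected option of job $j$ at level $\ell>k$. By Lemma 1 it is roomy, so its cost is $8t_j\ge H_\ell$ and its region $R$ has $8t_j$ slots. Let $J$ be the set of slots at distance less than $H_\ell$ from $R$. Then $|J|\le24t_j$, and every lower-level option whose region meets $R$ has its slot in $J$.

At level $\ell'<\ell$, at most $4y_{\ell'}(J)+2$ groups have a piece in $J$. Each supplies at most one selected job, whose length is less than $2H_{\ell'}/8$. By (4), the number of slots of $R$ already taken is at most

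$$
\sum_{\ell'<\ell}\bigl(4y_{\ell'}(J)+2\bigr)\frac{H_{\ell'}}4\ \le\ \frac{|J|}{16}+\frac{H_\ell}2\ \le\ 5.5\,t_j .
$$

So at least $t_j$ slots of $R$ are free. ∎

**Algorithm 1: Ticket Auction**

1. Solve (2) for the submitted jobs $B$ and supply $r^*$, and apply Lemma 1.
2. Put $q_j=\frac1L\sum_{k,\tau}y_{jk\tau}$, and charge each job
$$
p_j=\Phi_{B-j}(r^*)-\bigl(\Phi_B(r^*)-v_jq_j\bigr). \tag{5}
$$
3. Choose a round uniformly at random and run its lottery from Lemma 2.

**Theorem 3.** *On one channel with $T$ idle slots, the ticket auction has approximation factor $128L$. Its running time is polynomial in $T$ and the size of the bids.*

*Proof.* By Lemma 2, job $j$ wins with probability $q_j$, so the expected social efficiency is $\Phi_B(r^*)$.

Take an optimal allocation. For each winner $j$ and each of its $t_j$ slots $\tau$, put $y_{j0\tau}=1/(128t_j)$. Since $c_{j0}(\tau)=8t_j$, this consumes $1/16$ of a ticket at each allocated slot. The solution is feasible and has value $\mathrm{OPT}(B)/(128L)$.

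The algorithm solves $|B|+1$ linear programs with at most $|B|LT$ variables each, and then applies Lemmas 1 and 2. ∎

### C. Payment Calculation

Formula (5) is the VCG payment in the ticket market. It is nonnegative, because deleting $j$ leaves a feasible solution for the other jobs. We show that splitting a purchase of tickets among several names does not make it cheaper.

**Lemma 4.** *For every set $B$ of jobs and all $r,x,z\in\mathbb R^T_{\ge0}$,*

$$
\Phi_B(r+x)+\Phi_B(r+z)\ \ge\ \Phi_B(r+x+z)+\Phi_B(r).
$$

*Proof.* By linear programming duality, $\Phi_B(r)=\min_{\mu\ge0}\{r\cdot\mu+\Psi(\mu)\}$, where $\Psi=\sum_{j,k}\psi_{jk}$ and

$$
\psi_{jk}(\mu)=\max\Bigl\{0,\ \max_\tau\bigl(v_j/L-c_{jk}(\tau)\mu_\tau\bigr)\Bigr\}.
$$

Let $\mu$ and $\nu$ be minimizers for $r+x$ and $r+z$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Each $\psi=\psi_{jk}$ satisfies

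$$
\psi(\mu\wedge\nu)=\max\{\psi(\mu),\psi(\nu)\},\qquad \psi(\mu\vee\nu)\le\min\{\psi(\mu),\psi(\nu)\}.
$$

Hence $\Psi(\mu\wedge\nu)+\Psi(\mu\vee\nu)\le\Psi(\mu)+\Psi(\nu)$. Also,

$$
(r+x+z)\cdot(\mu\wedge\nu)+r\cdot(\mu\vee\nu)\le(r+x)\cdot\mu+(r+z)\cdot\nu .
$$

Use $\mu\wedge\nu$ as a dual solution for $r+x+z$ and $\mu\vee\nu$ for $r$, and add the two inequalities. ∎

For the analysis of (1), let $y$ be the solution computed on input $B\cup F$. For $G\subseteq F$, the tickets used by $G$ form the vector

$$
x_G(\tau)=\sum_{g\in G}\sum_kc_{gk}(\tau)\,y_{gk\tau}.
$$

**Lemma 5.** *For every $F'\subseteq F$,*

$$
\sum_{g\in F'}p_g(B\cup F)\ \ge\ \Phi_B(r^*)-\Phi_B(r^*-x_{F'}).
$$

*Proof.* Put $r=r^*-x_F$. Since $y$ is optimal,

$$
\Phi_{B\cup F}(r^*)=\sum_{f\in F}v_fq_f+\Phi_B(r).
$$

If $g\in F$ is removed, we may keep the masses of $F-g$ and give all remaining tickets to $B$. Thus

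$$
\Phi_{B\cup F-g}(r^*)\ge\sum_{f\in F-g}v_fq_f+\Phi_B(r+x_{\{g\}}).
$$

By (5), $p_g\ge\Phi_B(r+x_{\{g\}})-\Phi_B(r)$. Summing over $F'$ and applying Lemma 4 repeatedly gives

$$
\sum_{g\in F'}p_g\ge\Phi_B(r+x_{F'})-\Phi_B(r).
$$

One more application of Lemma 4, with $x=x_{F'}$ and $z=x_{F\setminus F'}$, finishes the proof. ∎

### D. Theoretical Analysis

It remains to show that false names cannot make better use of tickets than the true job. A user might assemble its request from short jobs. It might also submit a long job, pay with cheap tickets far away, and keep the part of the allocation that falls in its window. The two terms in the reach are chosen to match these two strategies.

**Lemma 6.** *Let $j$ be a job with $|W_j|\ge t_j$, and let $\pi$ be the probability that the slots won by $F'$ satisfy $j$. Then*

$$
\Phi_{B+j}(r^*)\ \ge\ v_j\pi+\Phi_B(r^*-x_{F'}).
$$

*Proof.* Suppose that $g$ wins through the option $(g,k,\tau)$ and receives the slots $S_g$. Write $c=c_{gk}(\tau)$ and $c'=c_{jk}(\tau)$. We claim that

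$$
\min\{1,\ |S_g\cap W_j|/t_j\}\le c/c'. \tag{6}
$$

This is clear if $c\ge c'$. Otherwise $c'>c\ge H_k$, so $c'=b_j(\tau)$, and there are two cases.

Case 1: $c'=8t_j$. Then $|S_g|=t_g\le c/8$, which gives (6).

Case 2: $c'=t_j+D$ with $D=D_j(\tau)>0$. The slots of $W_j$ lie on one side of $\tau$, at distances $D,D+1,\dots$. All slots of $S_g$ are at distance less than $c$, so $|S_g\cap W_j|\le\max\{0,c-D\}$. Since $c<c'$, we have $c-D\le c(1-D/c')=ct_j/c'$, which gives (6).

Let $\pi_k$ be the probability that $j$ is satisfied, given round $k$. Whenever $j$ is satisfied, the left sides of (6) sum to at least one over the winners in $F'$. Taking expectations,

$$
\pi_k\le\sum_\tau z_{k\tau},\qquad\text{where }z_{k\tau}=\sum_{g\in F'}y_{gk\tau}\,\frac{c_{gk}(\tau)}{c_{jk}(\tau)} .
$$

For each $k$, scale the numbers $z_{k\tau}$ down until they sum to $\pi_k\le1$, and use them as the masses of $j$. They consume at most $x_{F'}$ and contribute $\frac{v_j}{L}\sum_k\pi_k=v_j\pi$ to (2). The remaining supply goes to $B$. ∎

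**Theorem 7.** *On one channel, the ticket auction is name-SP.*

*Proof.* If $|W_j|<t_j$, the user can never be satisfied, and (1) holds because payments are nonnegative. Otherwise, by (5), its truthful utility is $\Phi_{B+j}(r^*)-\Phi_B(r^*)$. By Lemmas 6 and 5, this is at least

$$
v_j\pi-\bigl(\Phi_B(r^*)-\Phi_B(r^*-x_{F'})\bigr)\ \ge\ v_j\pi-\sum_{g\in F'}p_g(B\cup F).
$$

This is (1). ∎

We now return to $m$ channels. Besides the model of Section II, we treat a *pooled* market. There a job is satisfied by any $t_j$ idle slots in its window, on any channels and possibly at the same time. This is a form of the multi-channel service left open in [1].

**Theorem 8.** *Suppose that each of $m$ channels has an arbitrary set of at most $T$ idle slots. There are name-SP auctions, running in time polynomial in $m$, $T$ and the size of the bids, with approximation factor*

1. *$128m(\lfloor\log_2T\rfloor+1)$ if each job must be served on one channel;*
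2. *$128(\lfloor\log_2mT\rfloor+1)$ in the pooled market, against the pooled optimum.*

*Proof.* For part 1, choose a channel uniformly at random and run the ticket auction on it alone. Inequality (1) holds for every choice, even if users know the choice. The optima of the separate channels sum to at least $\mathrm{OPT}$, so Theorem 3 gives the factor.

For part 2, list the idle slots of all channels in time order. Every window is an interval of this list, so the pooled market is a single channel with at most $mT$ slots. ∎

## IV. Lower Bounds on the Approximation Factor

Both bounds use one channel with $T$ idle slots. They extend to any $m$ by leaving the other channels busy.

### A. Randomized Auctions

We first show that extra jobs cannot help a job much more than doubling its bid would.

**Lemma 9.** *In a name-SP auction, let $j\in P\subseteq Q$ and $v_j>0$. Let $P'$ be $P$ with the bid of $j$ doubled. Then $q_j(Q)\le2q_j(P')$.*

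*Proof.* Consider a user with the window and length of $j$ and value $2v_j$, facing $P-j$. Its truthful utility is at most $2v_jq_j(P')$. It may instead submit $j$ together with $Q\setminus P$, and keep only $j$. By individual rationality, this earns $2v_jq_j(Q)-p_j(Q)\ge v_jq_j(Q)$. Now apply (1). ∎

We apply the lemma to a chain of mutually conflicting jobs. For each member of the chain, we add jobs so that this member becomes a typical job of a valuable allocation.

**Theorem 10.** *Every name-SP auction for one channel with $T$ idle slots has approximation factor $\rho\ge(\log_2T)/308$. Hence, for each fixed $m$, the best worst-case factor of a name-SP auction is $\Theta(\log T)$.*

*Proof.* Put $d=\lfloor\log_{16}T\rfloor$. Build a complete $16$-ary tree of height $d$ whose leaves are the first $16^d$ slots. Each node defines a job, with a fixed name, that needs all the slots below the node. For $\sigma\in\mathbb Z_{\ge0}^{d+1}$, let each job of height $\ell$ bid $w_\ell=4^\ell2^{\sigma_\ell}$.

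For a leaf $z$, let $P(z,\sigma)$ consist of the jobs on the path from the root to $z$. Let $a_\ell(\sigma)$ be the probability that the job of height $\ell$ wins on this input, averaged over a uniform $z$. All these jobs need slot $z$, so

$$
\sum_\ell a_\ell(\sigma)\le1. \tag{7}
$$

For $k\in\{0,\dots,d\}$, form a random input $Q_k$. It contains all nodes of height at least $k$, and one uniformly random downward path from each node of height $k$. It has $n_\ell=16^{d-\max\{\ell,k\}}$ jobs of height $\ell$. The jobs of height $k$ are disjoint, so $\mathrm{OPT}(Q_k)\ge n_kw_k$. Moreover,

$$
\frac{n_\ell w_\ell}{n_kw_k}=4^{-|\ell-k|}\,2^{\sigma_\ell-\sigma_k}.
$$

Choose a node of height $k$ uniformly, and let $z$ be the leaf at the end of its path. Then $z$ is uniform and $P(z,\sigma)\subseteq Q_k$. Given $Q_k$, the job of height $\ell$ on the path to $z$ is uniform among the $n_\ell$ jobs of that height.

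By Lemma 9, the expected number of winners of height $\ell$ in $Q_k$ is at most $2n_\ell\,a_\ell(\sigma+e_\ell)$, where $e_\ell$ is the $\ell$-th unit vector. The approximation guarantee therefore gives

$$
\frac1\rho\le2\sum_\ell4^{-|\ell-k|}\,2^{\sigma_\ell}\,a_\ell(\sigma+e_\ell). \tag{8}
$$

Call $k$ *good* if $\sigma_\ell\le|\ell-k|+2$ for all $\ell$. For good $k$, the right side of (8) is at most $8\sum_\ell2^{-|\ell-k|}a_\ell(\sigma+e_\ell)$. Summing over good $k$ and using $\sum_k2^{-|\ell-k|}\le3$, we obtain

$$
\frac{\#\{k\text{ good}\}}{\rho}\le24\sum_\ell a_\ell(\sigma+e_\ell). \tag{9}
$$

Now draw the $\sigma_\ell$ independently with $\Pr[\sigma_\ell=i]=2^{-i-1}$. A given $k$ fails to be good with probability at most $\sum_\ell2^{-|\ell-k|-3}\le3/8$.

The vector $\sigma+e_\ell$ has half the probability of $\sigma$, so $\mathbb E\,a_\ell(\sigma+e_\ell)\le2\,\mathbb E\,a_\ell(\sigma)$. Taking expectations in (9) and using (7),

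$$
\frac{5(d+1)}{8\rho}\le48 .
$$

Since $d+1>(\log_2T)/4$, the lower bound follows. Theorem 8 matches it for fixed $m$. ∎

### B. Deterministic Auctions

In a deterministic weakly name-SP auction, each job has a critical value. It wins above that value and loses below it. A winner pays the critical value and a loser pays nothing. We call the auction *anonymous* if critical values do not depend on any names.

**Theorem 11.** *Every anonymous, deterministic, weakly name-SP auction for one channel with $T$ idle slots has approximation factor $\rho\ge\sqrt{T/2}$.*

*Proof.* All windows below contain the whole channel. Every input has one job of length $T$ that bids $1$, and all other jobs have length one. Let $\kappa(X)$ be the critical value of a unit job when the other unit bids form the multiset $X$.

A lone unit job that wins excludes the long job, so $\kappa(\emptyset)\ge1/\rho$. Fix $0<x<1/(2\rho)$, and write $x^n$ for $n$ bids of $x$. We claim that $\kappa(x^n)\ge1/\rho$ for all $n$.

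Suppose that $n$ is the first index where this fails. Consider a user with a unit job and value $v$, where

$$
\max\{\kappa(x^n),\,2x\}<v<1/\rho .
$$

Against $x^{n-1}$, it loses if it is truthful.

Let it submit two unit jobs with bids $1/\rho$ and $x$. The first wins and pays $\kappa(x^n)<v$. The deviation cannot be profitable, so the second must pay something, and therefore wins. Hence $\kappa(x^{n-1}\cup\{1/\rho\})\le x$.

Now let the user submit two unit jobs that both bid $1/\rho$. Both win, and together they pay at most $2x<v$. This contradicts (1) and proves the claim.

When $T$ unit jobs bid $x$, all of them therefore lose. The auction obtains at most $1$, while the optimum is at least $Tx$. Letting $x\to1/(2\rho)$ gives $\rho^2\ge T/2$. ∎

## V. Literature Reviews

The market studied here is due to Huang et al. [1]. Sun et al. [6] study spatial and temporal reuse for fixed-interval requests. For the scheduling problem without incentives, Karakostas and Kolliopoulos [7] obtain a $1-1/e-\varepsilon$ fraction of the optimum on unrelated machines. ALETHEIA [8] addresses false names in spectrum auctions with spatial interference, rather than time windows.

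Yokoo, Sakurai and Matsubara [4] showed that false-name-proof combinatorial auctions cannot always be efficient. For $T$ items, Iwasaki et al. [2] give a deterministic auction with factor $(T+1)/2$ for single-minded bidders. They prove a matching bound under an axiom called independence of irrelevant goods. Guo and Conitzer [3] introduced withdrawal. Under the same axiom, they show that selling everything as one bundle, with factor $T$, is optimal among deterministic auctions. Theorem 11 argues in the spirit of [2], and gives a weaker bound without that axiom. Pan et al. [9] show that a symmetric, truthful, Sybil-proof single-item auction that always allocates must be a second-price auction. Our lottery leaves slots unsold. We know of no published sublinear guarantee against false names for time-window requests.

Several tools are borrowed.

- Lemma 5 is the known argument that VCG resists false names under submodularity [3]–[5], written for divisible goods. Lemma 4 uses a standard lattice argument [10].
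- Pricing by a submodular substitute for the true market appears in [11].
- Implementing a fractional VCG outcome by a lottery is due to Lavi and Swamy [12].
- In Lemma 2, the grouping follows Shmoys and Tardos [13], and the two-bit labeling is the halving argument for strong colorings [14].
- Lemma 9 builds on the observation in [3] that, with withdrawal, adding bidders cannot raise a bidder's utility.
- Trees of nested intervals are a familiar source of lower bounds in online allocation, for example in [15].

The new ingredients are the distance-dependent costs behind Lemma 6, the rounds with a shared supply that allow an exact lottery, and the lower bound argument of Theorem 10.

## VI. Conclusion

For flexible time requests on a fixed number of channels, protection against disposable names costs a factor $\Theta(\log T)$ in expected social efficiency. Anonymous deterministic auctions lose a polynomial factor. These results are asymptotic: the constants are large, and we report no simulations.

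Three questions remain open. The first is whether the factor $m$ in Theorem 8 can be removed when each job must stay on one channel. The second is whether a randomized auction can achieve a constant factor when names cannot be abandoned, since Theorem 10 relies on withdrawal. The third is what can be achieved when users may refuse to pay after seeing the lottery, which our auction does not allow.
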